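\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mB}{\mathbf{B}}
\newcommand{\mC}{\mathbf{C}}
\newcommand{\mG}{\mathbf{G}}
\newcommand{\mH}{\mathbf{H}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mP}{\mathbf{P}}
\newcommand{\mS}{\mathbf{S}}
\newcommand{\mW}{\mathbf{W}}
\newcommand{\lmax}{\lambda_{\max}}

\title{On a Short Convergence Proof of Asynchronous SGD\\ for Consistent Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Asynchronous algorithms keep every processor busy, at the price of computing with outdated iterates. Sahu, Dutta, Tiwari, and Richt\'arik proposed an asynchronous parallel SGD for consistent linear systems and gave its global linear rate and iteration complexity. In this paper, we give a short, self-contained proof of their result, valid for arbitrary bounded delays. The rate follows from one expansion of a square and a one-line induction, with no transition matrices or Perron--Frobenius theory. The complexities follow from one algebraic identity, which replaces a two-variable optimization with eight boundary cases. The proof avoids an invalid step of the original argument and corrects one of its formulas. It also covers longer stepsizes. As a consequence, with enough processors the asynchronous complexity bound is smaller than the synchronous one for every system whose condition number exceeds one.
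\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}
Large problems in optimization and linear algebra are routinely shared among many processors. A synchronous algorithm then moves at the pace of its slowest processor. Asynchronous algorithms, which go back to Chazan and Miranker \cite{chazan}, remove the waiting, but their analysis has to account for updates computed from old information. Sahu, Dutta, Tiwari, and Richt\'arik \cite{sahu} quantified this trade-off for consistent linear systems. Our aim is to show that their result has a very short proof. We first recall the setting.

\paragraph*{Stochastic optimization}
Given a distribution $\cD$, consider the problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^n} f(x),\qquad f(x):=\Exp_{\mS\sim\cD}[f_{\mS}(x)].
\end{equation}
A step of stochastic gradient descent (SGD) with stepsize $\omega$ draws $\mS\sim\cD$ and replaces $x$ by $x-\omega\nabla f_{\mS}(x)$.

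\subsection{From a linear system to a stochastic problem}
Let $0\ne\mA\in\R^{m\times n}$ and suppose that $\cL:=\{x:\mA x=b\}$ is non-empty. Fix a symmetric positive definite $\mB\in\R^{n\times n}$ and a distribution $\cD$ on matrices with $m$ rows. Richt\'arik and Tak\'a\v{c} \cite{rt}, building on Gower and Richt\'arik \cite{gr}, solve $\mA x=b$ through \eqref{eq:problem} with
\[
f_{\mS}(x):=\tfrac12(\mA x-b)^\top\mH(\mA x-b),\qquad
\mH:=\mS(\mS^\top\mA\mB^{-1}\mA^\top\mS)^\dagger\mS^\top .
\]
Gradients are taken in the $\mB$-inner product, so $\nabla f_{\mS}(x)=\mB^{-1}\mA^\top\mH(\mA x-b)$. SGD for this problem is called the \emph{basic method}.

\subsection{Contribution}
The main result of \cite{sahu} has three parts: a recurrence for the mean squared error (Theorem 5 there), a linear rate (Theorem 6 and Lemmas 7--8), and the resulting iteration complexities (Lemmas 11--13 and Table 1). We prove all three from the definitions.
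\begin{itemize}
\item \textbf{Recurrence.} We expand the same square as \cite{sahu}, but maximize over the eigenvalues only at the end. One statement then covers the six cases of \cite{sahu}. See Theorem \ref{thm:main}(a).
\item \textbf{Rate.} The original argument uses a transition matrix, the theorem of Cauchy or of Perron--Frobenius, monotonicity of the spectral radius in the delay, a product of spectral radii, and an auxiliary polynomial. We replace these five steps by a direct induction. This also closes a gap, since the product step fails for varying delays. See Theorem \ref{thm:main}(b) and Remark \ref{rem:gap}.
\item \textbf{Complexity.} In \cite{sahu} the parameters are tuned by excluding interior critical points and examining the four sides of two rectangles. After one substitution, the optimal damping can be read off from the inequality $s^2+\sigma^2\ge2s\sigma$. See Theorem \ref{thm:complexity} and Table \ref{tab:main}.
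\item \textbf{Longer stepsizes.} The same proof applies at $\omega=1/\lmax$. In one example, this lowers the number of processors needed to beat the synchronous bound from $9905$ to $7$. See Theorem \ref{thm:long}.
\end{itemize}
One printed formula needs a qualification: the closed form for $\omega=1$ in \cite{sahu} is a miscalculation of the bound derived there. We prove that bound, with its correct value, for every delay bound. We also prove the printed value as an iteration count when the delay bound is at least four, the range in which \cite{sahu} uses it against the basic method. We do not claim the printed value for smaller delay bounds, where it can fail (Remark \ref{rem:slip}).

\subsection{Delayed iterations---Related work}
The closest work is \cite{sahu}, to which the algorithm, the recurrence, and the expression for the rate are due. We know of no other proof of its results. Rates for other asynchronous linear solvers were obtained by Avron et al.\ \cite{avron}, Liu et al.\ \cite{liu}, and recently Carson and Ma \cite{carson}.

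Comparing a delayed inequality with a geometric sequence is a classical idea, due to Halanay \cite{halanay} in continuous time; see Liz and Ferreiro \cite{liz} for sequences. Feyzmahdavian et al.\ \cite{faj}, who introduced the averaging protocol studied here, showed that a recurrence with coefficients $K_1,K_2$ and delays at most $d$ decays by the factor $(K_1+K_2)^{1/(1+d)}$ per step (see also \cite[Lemma 3.1]{fj}). In our setting that estimate never improves on the basic method, so it does not give the results of \cite{sahu}. Wu et al.\ \cite{wu} sharpened it in their analysis of an asynchronous coordinate method. Our induction is of the same classical type, and we use none of these results.

\paragraph*{Notation}
Bold capitals are matrices, $\dagger$ is the Moore--Penrose pseudoinverse, and ${\rm Im}$ and ${\rm Null}$ denote range and null space. The norm $\|\cdot\|$ is Euclidean, $\|x\|_{\mB}:=\|\mB^{1/2}x\|$, and $\Pi^{\mB}_{\cL}$ is the projection onto $\cL$ in the latter norm. Appendix \ref{sec:glossary} lists the remaining symbols.

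\paragraph*{Organization}
Sections \ref{sec:facts} and \ref{sec:method} describe the reformulation and the algorithm. Section \ref{sec:conv} contains the results, and Appendix \ref{sec:proofs} their proofs.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
Algorithm & Case & $\omega$ & $\sigma^2$ & Complexity & As $\tau\to\infty$\\
\hline
Asynchronous & all & $1$ & $1+2d(1-\lambda)$ & $\xi(1)/\lambda$ & $\frac{1+\lambda}{2\lambda}$\\
 & $\omega^\star\le2$ & $\omega^\star$ & $1+d(k+2(1-k)\lambda)$ & $\xi(\omega^\star)/\lambda$ & $\frac{3\lambda+\lmax}{4\lambda}$\\
 & $\omega^\star\ge2$ & $2$ & $1+d$ & $\xi(2)/\lambda$ & $\frac{1+2\lambda}{4\lambda}$\\
 & all & $1/\lmax$ & $1+2d(k-2\lambda\lmax)$ & $\xi(1/\lmax)/\lambda$ & $\frac{\lambda+\lmax}{2\lambda}$\\
\hline
Parallel \cite{rt} & all & $1/\xi_s(\tau)$ & -- & $\xi_s(\tau)/\lambda$ & $\frac{\lmax}{\lambda}$\\
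\hline
\end{tabular}
\caption{Complexity bounds with $\tau$ processors and delay bound $d=c\tau$. Here $\lambda=\lambda^+_{\min}$, $k=\lambda+\lmax$, $\omega^\star=2/k$, and $\xi(\omega)=\frac1{2\omega}+\frac\lambda2+\frac{1+\sigma}{2d}$. The damping factor is $\theta=\frac{2}{\omega(1+\sigma)}$.}
\label{tab:main}
\end{table}

\section{The stochastic reformulation: A few basic facts}\label{sec:facts}
Define
\[
\mC:=\mB^{-1/2}\mA^\top,\qquad \cV:={\rm Im}(\mC),\qquad
\mP_{\mS}:=\mC\mH\mC^\top,\qquad \mW:=\Exp[\mP_{\mS}].
\]
As in \cite{rt,sahu}, we assume throughout that the reformulation is exact.

\begin{assumption}[Exactness]\label{as:exact}
$f(x)=0$ if and only if $x\in\cL$.
\end{assumption}

The following standard facts are from \cite{rt}. To keep the paper self-contained, we verify them in Appendix \ref{sec:proofs}.

\begin{lemma}\label{lem:facts}
Let $x_\star\in\cL$ and $r=\mB^{1/2}(x-x_\star)$. Then $\mP_{\mS}$ is an orthogonal projector onto a subspace of $\cV$, $\mB^{1/2}\nabla f_{\mS}(x)=\mP_{\mS}r$, and ${\rm Im}(\mW)=\cV$. If $x_\star=\Pi^{\mB}_{\cL}(x)$, then $r\in\cV$.
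\end{lemma}

Thus $\cV$ has an orthonormal basis of eigenvectors of $\mW$, with eigenvalues $\lambda_i\in(0,1]$. From now on $\lambda_i$ ranges over these positive eigenvalues only. We write $\lambda=\lambda^+_{\min}$ for the smallest and $\lmax$ for the largest, and put
\[
k:=\lambda+\lmax,\qquad \omega^\star:=2/k\ge1.
\]

\subsection{The synchronous benchmark}
The \emph{parallel method} of \cite{rt} averages $\tau$ independent SGD steps taken from the same point. Let $\xi_s(\tau):=\frac1\tau+(1-\frac1\tau)\lmax$. With stepsize $1/\xi_s(\tau)$, its mean squared error is multiplied by at most $1-\lambda/\xi_s(\tau)$ in each iteration \cite{rt}. This gives the complexity $\xi_s(\tau)/\lambda$, where a factor $\log(1/\varepsilon)$ is suppressed. For the basic method, $\tau=1$ and the complexity is $1/\lambda$. We use these figures only for comparison.

\section{The asynchronous method}\label{sec:method}
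A master holds the current iterate. Each of $\tau$ workers takes an SGD step from the last iterate it received. When a result arrives, the master averages it with the current iterate and returns the average to that worker. With stepsize $\omega\ge0$ and damping factor $\theta\in[0,1]$, this reads
\begin{equation}\label{eq:method}
x_{t+1}=(1-\theta)x_t+\theta\big(x_{t-\delta_t}-\omega\nabla f_{\mS_t}(x_{t-\delta_t})\big),\qquad t\ge0.
\end{equation}
The samples $\mS_t\sim\cD$ are independent, and we index each by the update that uses it. The delays $\delta_t\in\{0,\dots,d\}$ form an arbitrary fixed sequence, where $d\ge1$ is the bound called $\delta_a$ in \cite{sahu}. So the sample used in an update is independent of the iterates before it, as assumed in \cite{sahu}. Our rates extend to random delays independent of the samples, by conditioning on the delays.

The starting vectors $x_{-d},\dots,x_0$ may be any vectors whose differences lie in ${\rm Im}(\mB^{-1}\mA^\top)$. This includes the start from a single arbitrary point. After a shift of the index, it also includes the hypothesis of \cite{sahu} that $d+1$ starting vectors lie in that subspace.

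Set $x_\star:=\Pi^{\mB}_{\cL}(x_0)$, $r_t:=\mB^{1/2}(x_t-x_\star)$, and $\mP_t:=\mP_{\mS_t}$. By Lemma \ref{lem:facts}, the method becomes
\begin{equation}\label{eq:error}
\boxed{r_{t+1}=(1-\theta)r_t+\theta(\mI-\omega\mP_t)r_{t-\delta_t}.}
\end{equation}
The vectors $r_{-d},\dots,r_0$ lie in $\cV$, and hence so does every $r_t$.

\section{Convergence analysis: Rate, complexity, and comparison}\label{sec:conv}
We measure time as in \cite{sahu}. In a \emph{unit time interval} the parallel method makes one iteration, while the master makes $d=c\tau$ updates, with $c\ge1$. Write
\[
q_t:=\Exp\|x_t-x_\star\|_{\mB}^2=\Exp\|r_t\|^2,\qquad Q:=\max_{-d\le t\le0}q_t.
\]

\subsection{Strong convergence}

\begin{theorem}[Recurrence and rate]\label{thm:main}
Let $\theta\in[0,1]$ and $\omega\ge0$. Suppose that, for all $i$,
\begin{equation}\label{eq:K}
\begin{aligned}
K_1&\ge(1-\theta)^2+\theta(1-\theta)|1-\omega\lambda_i|,\\
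K_2&\ge\theta^2\big(1-\omega(2-\omega)\lambda_i\big)+\theta(1-\theta)|1-\omega\lambda_i|.
\end{aligned}
\end{equation}
\begin{enumerate}
\item[(a)] For all $t\ge0$, we have $q_{t+1}\le K_1q_t+K_2q_{t-\delta_t}$.
\item[(b)] If $\gamma\in(0,1]$ and $K_1+K_2\gamma^{-d}\le\gamma$, then $q_t\le Q\gamma^t$ for all $t$. In particular, if $K_1+K_2<1$, then
\begin{equation}\label{eq:rate}
\boxed{q_t\le Q\rho^{t/d},\qquad \rho:=\frac{K_2+1/d}{1-K_1+1/d}<1.}
\end{equation}
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{sec:proofs}.

\begin{remark}\label{rem:same}
Let $\alpha:=\max_i|1-\omega\lambda_i|$ and $\beta:=\max_i(1-\omega(2-\omega)\lambda_i)$. In all six cases of \cite[Theorem 5]{sahu}, the constants are
\[
K_1=(1-\theta)^2+\theta(1-\theta)\alpha,\qquad K_2=\theta^2\beta+\theta(1-\theta)\alpha.
\]
They satisfy \eqref{eq:K}, so part (a) contains that theorem. When $K_1+K_2<1$, part (b) allows $\gamma$ to be the positive root of $\gamma^{d+1}-K_1\gamma^d-K_2$, which is the factor in \cite[Theorem 6]{sahu}. The factor $\rho$ per unit time interval is that of \cite[Lemma 8]{sahu}.
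\end{remark}

\begin{remark}\label{rem:gap}
Lemma 6 of \cite{sahu} bounds the rate by the product of the characteristic roots belonging to the individual delays. This is not valid in general. Take $\mA=\mB=\mI$ with $n\ge2$, and let $\mS$ be a uniformly random coordinate vector, so that $\mW=\lambda\mI$ with $\lambda=1/n$. Let $\theta=\omega=1$ and repeat the delays $1,0,2$, as happens with two workers of which one is twice as fast. The three roots have product $(1-\lambda)^{1/2+1+1/3}$, whereas $q_{3j+3}=(1-\lambda)q_{3j}$.
\end{remark}

\subsection{The iteration complexity}
The complexity bound of \cite{sahu} is
\begin{equation}\label{eq:U}
U:=\frac1{1-\rho}=\frac{1-K_1+1/d}{1-K_1-K_2}>1.
\end{equation}
By convexity of $1/z$, we have $\log(1/\rho)=\int_{U-1}^U z^{-1}\,\mathrm{d}z\ge1/(U-\frac12)$. Hence \eqref{eq:rate} gives slightly more than the complexity $U$:
\begin{equation}\label{eq:count}
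q_t\le\varepsilon Q\quad\text{as soon as}\quad t/d\ge\big(U-\tfrac12\big)\log(1/\varepsilon),\qquad 0<\varepsilon<1.
\end{equation}

\subsubsection{One identity for the parameters}
The useful variable is the effective stepsize $\eta:=\theta\omega$. For $\omega\ge1$ and $0<\eta<2$, define $s>0$, $a\ge0$, and $\sigma\ge1$ by
\[
\eta=\frac2{1+s},\qquad a:=\frac{1+(\omega-2)\lambda}{\omega},\qquad \sigma:=\sqrt{1+2ad}.
\]

\begin{theorem}[Complexity]\label{thm:complexity}
Let $1\le\omega\le\min\{2,\omega^\star\}$, $\theta\in(0,1]$, and $\eta<2$. The constants of Remark \ref{rem:same} satisfy $K_1+K_2<1$, and
\begin{equation}\label{eq:identity}
\boxed{\lambda U=\frac1{2\omega}+\frac\lambda2+\frac1{2d}+\frac{s^2+\sigma^2}{4ds}.}
\end{equation}
The minimum over $\theta$ is attained at $\theta=\frac2{\omega(1+\sigma)}$, and equals
\[
\xi(\omega):=\frac1{2\omega}+\frac\lambda2+\frac{1+\sigma}{2d}.
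\]
Moreover, $\xi$ is non-increasing, so the best stepsize in this range is $\min\{2,\omega^\star\}$.
\end{theorem}

The proof is in Appendix \ref{sec:proofs}. We now read off the entries of \cite[Table 1]{sahu}.

\subsubsection{The stepsize \texorpdfstring{$\omega=2$}{2}}
Suppose $\omega^\star\ge2$. Here $\sigma=\sqrt{1+d}$, and the damping factor of \cite{sahu} is the optimal one, $1/(1+\sigma)$. We obtain exactly the value given there,
\[
\lambda U=\frac14+\frac\lambda2+\frac{1+\sqrt{1+d}}{2d}.
\]

\subsubsection{The stepsize \texorpdfstring{$\omega=\omega^\star$}{omega*}}
Suppose $\omega^\star\le2$. Here $\sigma^2=1+d(k+2(1-k)\lambda)$. The damping factor of \cite{sahu} is $k/(1+s)$ with $s^2=1+d(2-k)$. Then $s^2+\sigma^2=2\nu$, where $\nu:=1+d+d(1-k)\lambda>0$, and \eqref{eq:identity} gives
\[
\lambda U=\frac{3\lambda+\lmax}4+\frac{s+\nu}{2ds}.
\]
This implies the value in \cite{sahu}, which has $2\nu$ in place of $\nu$. The choice $s=\sigma$ is at least as good.

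\subsubsection{The stepsize \texorpdfstring{$\omega=1$}{1}}
Here $\sigma^2=1+2d(1-\lambda)$, and the damping factor of \cite{sahu} is again the optimal one, $2/(1+\sigma)$. So
\[
\lambda U=\frac{1+\lambda}2+\frac{1+\sigma}{2d},
\]
while the value printed in \cite{sahu} is $\frac34+\frac{1+\sigma}{4d}$. If $d\ge4$, then $1+\sigma\le1+\sqrt{1+2d}\le d$, and therefore
\[
\lambda\big(U-\tfrac12\big)=\frac12+\frac{1+\sigma}{2d}\le\frac34+\frac{1+\sigma}{4d}\le1.
\]
By \eqref{eq:count}, the printed complexity is a valid iteration count for $d\ge4$, with limit $3/(4\lambda)$. In particular, with four or more processors the count is at most the complexity $1/\lambda$ of the basic method.

\begin{remark}\label{rem:slip}
The printed value cannot equal $\lambda U$: for $\lambda=1$ and $d\ge3$ it would give $U<1$. For $d=1$ it can fail even as an iteration count. Take the system of Remark \ref{rem:gap}, with delays alternating between $0$ and $1$, and put $u:=\theta(1-\theta)$. Then $r_{2j+2}=(\mI-u\mP_{2j}-\theta\mP_{2j+1})r_{2j}$, so
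\[
q_{2j+2}=\big(1-[u(2-u)+\theta(2-\theta)]\lambda+2u\theta\lambda^2\big)q_{2j}.
\]
As $\lambda\to0$, we have $\theta\to\sqrt3-1$ and the square bracket tends to $1.282\ldots$. The true complexity is thus about $1.56/\lambda$, against the printed $1.43/\lambda$.
\end{remark}

\subsection{Comparison with the parallel method}
The bounds above at $\omega^\star$ and at $2$ are no larger than those of \cite{sahu}, so the comparisons made there carry over. As $\tau\to\infty$, we have $\xi_s(\tau)\to\lmax$ and $\xi(\omega)\to\frac1{2\omega}+\frac\lambda2$. With $\omega=\min\{2,\omega^\star\}$, the asynchronous limit is at most the synchronous one if $\omega^\star\le2$, or if $\omega^\star\ge2$ and $\frac14+\frac\lambda2\le\lmax$. The last restriction comes only from stopping at $\omega=2$, and the freedom in \eqref{eq:K} removes it.

\begin{theorem}[Long stepsize]\label{thm:long}
Let $\omega=1/\lmax$ and $\theta=\frac2{\omega(1+\sigma)}$. Then $q_t\le Q(1-1/U)^{t/d}$, where
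\[
\lambda U=\xi(1/\lmax)=\frac{\lambda+\lmax}2+\frac{1+\sqrt{1+2d(k-2\lambda\lmax)}}{2d}.
\]
If the condition number $\lmax/\lambda$ exceeds one, then $U<\xi_s(\tau)/\lambda$ for all sufficiently large $\tau$.
\end{theorem}

The proof is in Appendix \ref{sec:proofs}.

\subsection{Finitely many processors}
Let $c=1$. For $\lambda=10^{-4}$ and $\lmax=0.9999$, two processors suffice, since $\xi(2)<0.94<\xi_s(2)$. For $\lambda=0.01$ and $\lmax=0.26$, Table 3 of \cite{sahu} requires $9905$ processors. With the long stepsize, $\tau=7$ already gives $\xi(1/\lmax)<0.362$, while $\xi_s(7)>0.365$. As in \cite{sahu}, these statements compare upper bounds for the two methods, and not their exact rates.

\appendix
\section{Proofs of the Lemma and the Theorems}\label{sec:proofs}

\paragraph*{Proof of Lemma \ref{lem:facts}}
With $\mG:=\mC\mS$ we have $\mP_{\mS}=\mG(\mG^\top\mG)^\dagger\mG^\top$, the orthogonal projector onto ${\rm Im}(\mG)\subseteq\cV$. Since $\mA x-b=\mC^\top r$, we get $\mB^{1/2}\nabla f_{\mS}(x)=\mP_{\mS}r$ and $f(x)=\frac12r^\top\mW r$. As $\mW$ is symmetric positive semidefinite, exactness says that ${\rm Null}(\mW)={\rm Null}(\mC^\top)=\cV^\perp$. Hence ${\rm Im}(\mW)=\cV$. Finally, if $x_\star=\Pi^{\mB}_{\cL}(x)$, then $r$ is orthogonal to $\mB^{1/2}{\rm Null}(\mA)=\cV^\perp$. \qed

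\paragraph*{Proof of Theorem \ref{thm:main}}
(a) Since $\mP_t^2=\mP_t$, the symmetric matrix $\mI-\omega\mP_t$ has mean $\mI-\omega\mW$, and its square has mean $\mI-\omega(2-\omega)\mW$. Let $v_i$ and $w_i$ be the coordinates of $r_t$ and $r_{t-\delta_t}$ in the eigenbasis of $\cV$. They are independent of $\mP_t$. Squaring \eqref{eq:error} therefore gives
\[
q_{t+1}=\Exp\sum_i\Big[(1-\theta)^2v_i^2+2\theta(1-\theta)(1-\omega\lambda_i)v_iw_i+\theta^2\big(1-\omega(2-\omega)\lambda_i\big)w_i^2\Big].
\]
By $2|v_iw_i|\le v_i^2+w_i^2$ and \eqref{eq:K}, the $i$th term is at most $K_1v_i^2+K_2w_i^2$.

(b) Both constants are non-negative, because $\omega(2-\omega)\lambda_i\le1$. The bound $q_t\le Q\gamma^t$ holds for $-d\le t\le0$. If it holds up to time $t\ge0$, then
\[
q_{t+1}\le Q\gamma^t\big(K_1+K_2\gamma^{-d}\big)\le Q\gamma^{t+1}.
\]
If $K_1+K_2<1$, then $0<\rho<1$, and $\gamma=\rho^{1/d}$ is allowed. Indeed, by the definition of $\rho$ and two uses of $\log z\le z-1$,
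\[
K_1+\frac{K_2}\rho=1+\frac1d\Big(1-\frac1\rho\Big)\le1+\frac{\log\rho}d\le\rho^{1/d}.
\]
This proves \eqref{eq:rate}. \qed

\paragraph*{Proof of Theorem \ref{thm:complexity}}
Since $\omega\le\omega^\star$, we have $\alpha=1-\omega\lambda$. Since $\omega\le2$, we have $\beta=1-\omega(2-\omega)\lambda$. Thus
\begin{equation}\label{eq:Keta}
K_1=(1-\theta)(1-\eta\lambda),\qquad K_2=\theta-\eta(1+\theta-\eta)\lambda,
\end{equation}
and $1-K_1-K_2=\eta(2-\eta)\lambda>0$. Using $\theta=\eta/\omega$ in \eqref{eq:U},
\[
\lambda U=\frac{\theta+(1-\theta)\eta\lambda+1/d}{\eta(2-\eta)}
=\frac\lambda\omega+\frac a{2-\eta}+\frac1{d\,\eta(2-\eta)}
=\frac\lambda\omega+\frac{a(1+s)}{2s}+\frac{(1+s)^2}{4ds}.
\]
This is \eqref{eq:identity}, because $\frac\lambda\omega+\frac a2=\frac1{2\omega}+\frac\lambda2$ and $1+2ad=\sigma^2$. Now $s^2+\sigma^2\ge2s\sigma$, with equality at $s=\sigma$. This choice is feasible, as $\sigma\ge1$ gives $\theta\le\eta\le1$. Finally, $a=\lambda+(1-2\lambda)/\omega$, so the derivative of $\xi$ with respect to $1/\omega$ is $\frac12+\frac{1-2\lambda}{2\sigma}\ge0$. \qed

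\paragraph*{Proof of Theorem \ref{thm:long}}
Here $\omega\ge1$, $\theta\le\eta\le1$, and $1-\omega\lambda_i\ge0$ for all $i$. The right-hand sides of \eqref{eq:K} are therefore $(1-\theta)(1-\eta\lambda_i)$ and $\theta-\eta(1+\theta-\eta)\lambda_i$. Both are largest at $\lambda_i=\lambda$. So Theorem \ref{thm:main} applies with the constants \eqref{eq:Keta}, and the preceding computation gives $\lambda U=\xi(\omega)$. As $\tau\to\infty$, this tends to $(\lambda+\lmax)/2$, while $\xi_s(\tau)\ge\lmax$. \qed

\begin{thebibliography}{99}

\bibitem{avron} H.~Avron, A.~Druinsky, and A.~Gupta. Revisiting asynchronous linear solvers: Provable convergence rate through randomization. arXiv:1304.6475, 2013.

\bibitem{carson} E.~Carson and Y.~Ma. Asynchronous Jacobi and randomized Gauss--Seidel methods in shared and distributed memory: A unified convergence-rate analysis. arXiv:2609.15605, 2026.

\bibitem{chazan} D.~Chazan and W.~Miranker. Chaotic relaxation. \emph{Linear Algebra and its Applications}, 2:199--222, 1969.

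\bibitem{faj} H.~R. Feyzmahdavian, A.~Aytekin, and M.~Johansson. A delayed proximal gradient method with linear convergence rate. In \emph{IEEE International Workshop on Machine Learning for Signal Processing}, 2014.

\bibitem{fj} H.~R. Feyzmahdavian and M.~Johansson. Asynchronous iterations in optimization: New sequence results and sharper algorithmic guarantees. arXiv:2109.04522, 2021.

\bibitem{gr} R.~M. Gower and P.~Richt\'arik. Randomized iterative methods for linear systems. \emph{SIAM Journal on Matrix Analysis and Applications}, 36(4):1660--1690, 2015.

\bibitem{halanay} A.~Halanay. \emph{Differential Equations: Stability, Oscillations, Time Lags}. Academic Press, 1966.

\bibitem{liu} J.~Liu, S.~J. Wright, and S.~Sridhar. An asynchronous parallel randomized Kaczmarz algorithm. arXiv:1401.4780, 2014.

\bibitem{liz} E.~Liz and J.~B. Ferreiro. A note on the global stability of generalized difference equations. \emph{Applied Mathematics Letters}, 15:655--659, 2002.

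\bibitem{rt} P.~Richt\'arik and M.~Tak\'a\v{c}. Stochastic reformulations of linear systems: Algorithms and convergence theory. arXiv:1706.01108, 2017.

\bibitem{sahu} A.~N. Sahu, A.~Dutta, A.~Tiwari, and P.~Richt\'arik. On the convergence analysis of asynchronous SGD for solving consistent linear systems. arXiv:2004.02163, 2020. All statement numbers and formulas refer to the arXiv version.

\bibitem{wu} X.~Wu, C.~Liu, S.~Magn\'usson, and M.~Johansson. Delay-agnostic asynchronous coordinate update algorithm. In \emph{International Conference on Machine Learning}, PMLR 202, 2023. arXiv:2305.08535.

\end{thebibliography}

\section{Notation Glossary}\label{sec:glossary}
\begin{center}
\begin{tabular}{|l|l|}
\hline
\multicolumn{2}{|c|}{\textbf{The reformulation}}\\
\hline
$\cL$, $x_\star$ & solution set, and the $\mB$-projection of $x_0$ onto it\\
$\mP_{\mS}$, $\mW$, $\cV$ & random projector, its mean, and the range of the mean\\
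$\lambda$, $\lmax$ & smallest and largest positive eigenvalues of $\mW$\\
$k$, $\omega^\star$ & $\lambda+\lmax$ and $2/k$\\
\hline
\multicolumn{2}{|c|}{\textbf{The algorithm}}\\
\hline
$\omega$, $\theta$, $\eta$ & stepsize, damping factor, and their product\\
$\tau$, $\delta_t$, $d=c\tau$ & number of workers, delay of update $t$, and delay bound\\
\hline
\multicolumn{2}{|c|}{\textbf{The analysis}}\\
\hline
$q_t$, $Q$ & mean squared error, and its largest starting value\\
$\rho$, $U$ & factor per unit time interval, and complexity $1/(1-\rho)$\\
$\xi(\omega)/\lambda$, $\xi_s(\tau)/\lambda$ & asynchronous and synchronous complexity bounds\\
\hline
\end{tabular}
\end{center}

\end{document}
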